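# The Asymptotic Rate Region of Universal DCS for Almost Exact Recovery of Common Sparse Supports

Claude

*Autonomous unpublished manuscript*

## Setup

We work in the common-support model of distributed compressed sensing (DCS) [1, 2]. Sensor $j\in\{1,\dots,J\}$ observes
$$x_j=\Psi\alpha_j\in\mathbb R^N,$$
where $\Psi$ is an orthogonal matrix with columns $\psi_n$. The vectors $\alpha_j$ share a support $\Omega$ of size $K$, with $3\le K<N$. Their entries on $\Omega$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Sarvotham et al. [1] showed that a one-stage greedy algorithm finds $\Omega$ from any number of Gaussian measurements per sensor, once $J$ is large. Gaussian measurements are attractive because they are *universal*: only the decoder needs to know $\Psi$. We ask what the best universal method can achieve, with no restriction to linear measurements or efficient computation.

A *universal scheme* has rates $b_1,\dots,b_J\ge\log 2$, measured in nats. All parties share a random seed $\omega$, independent of $\Psi$, $\Omega$ and the coefficients. Sensor $j$ sends a message $m_j$, which is any measurable function of $(x_j,\omega)$ with at most $e^{b_j}$ values. The decoder sees the messages, $\omega$ and $\Psi$, and outputs a set $\hat\Omega$ of size $K$. We measure performance by
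$$p=\inf_{\Psi,\Omega}\frac{E|\hat\Omega\cap\Omega|}{K},$$
and call recovery *almost exact* if $p\to1$. Define
$$C_K(b)=b-\frac K2\log\Big(1+\frac{2b}K\Big),\qquad R=\frac{\sum_{j=1}^JC_K(b_j)}{K\log(N/K)}.$$

Suppose that $K$, $N/K$ and the rates tend to infinity, and that the rates are $o(K\log(N/K))$. We prove that $R=1$ is then the threshold for almost exact recovery among all universal schemes. The one-stage algorithm, applied to suitably quantized Gaussian measurements, attains it.

Throughout, $c$ and $c'$ are positive absolute constants that may change from line to line.

## Recovery

Sensor $j$ computes $y_j=\Phi_jx_j$, where the matrices $\Phi_j$ are independent with i.i.d. $\mathcal N(0,1)$ entries. It quantizes $y_j$ to a unit vector $\hat y_j$. The rule depends on a sufficiently large absolute constant $b_0$.

- If $b_j\ge b_0$, the vector $y_j$ consists of $G_j=\lfloor b_j/\log\lceil b_j\rceil\rfloor$ blocks of length $\lceil b_j\rceil$. The sensor sends the position of the largest entry in each block. The vector $\hat y_j$ equals $G_j^{-1/2}$ at these positions and is zero elsewhere.
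- If $b_j<b_0$, the sensor takes two measurements and reports which has the larger magnitude. Then $\hat y_j$ is the corresponding coordinate vector.

The law of $\xi_j=\langle\hat y_j,y_j\rangle/\|x_j\|$ depends only on $b_j$. Put $\gamma_j=(E\xi_j^2-1)/K$. The decoder outputs the indices of the $K$ largest values of
$$\theta_n=\frac12\sum_{j=1}^J\frac{\gamma_j}{1+\gamma_j}\,\langle\hat y_j,\Phi_j\psi_n\rangle^2. \tag{1}$$
For equal rates this is a multiple of the statistic of [1], with $\hat y_j$ in place of $y_j$. We call the whole procedure the *one-stage scheme*.

**Theorem 1** *Assume that $N/K\to\infty$, $\min_jb_j\to\infty$ and $\max_jb_j=o(K\log(N/K))$. If $\liminf R>1$, then the one-stage scheme has $p\to1$.*

**Theorem 2** *Assume that $K\to\infty$, $N/K\to\infty$ and $\min_jb_j\to\infty$. Then every universal scheme satisfies*
$$p\le R+o(1).$$
*Without any asymptotic assumption, every universal scheme satisfies $p\le cR+\log2/\log(N/K)$.*

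The converse also holds for some schemes with collaboration. In a *sequential scheme*, the sensors speak once each, in order, and each hears all earlier messages. Before sensor $j$ speaks, the decoder may also broadcast a function of $(\Psi,\omega,m_1,\dots,m_{j-1})$ with at most $e^{F_j}$ values. Let $F=\sum_jF_j$.

**Theorem 3** *Assume that $K\to\infty$, $N/K\to\infty$ and $\min_jb_j\to\infty$. If $J=o(K)$ and $JF=o(K^2\log(N/K))$, then every sequential scheme satisfies $p\le R+o(1)$.*

**Corollary 1** *Let all rates equal $b$, fix $\epsilon\in(0,1)$, and put*
$$J^*=\frac{K\log(N/K)}{b-\frac K2\log(1+2b/K)}.$$

*(a) Let $K,b,N/K\to\infty$ with $b=o(K\log(N/K))$. If $J\ge(1+\epsilon)J^*$, the one-stage scheme achieves almost exact recovery. If $J\le(1-\epsilon)J^*$, no universal scheme does.*

*(b) If in addition $b=O(K)$ and $K=N^{o(1)}$, then (a) also holds for exact recovery, meaning that $\Pr(\hat\Omega=\Omega)\to1$ uniformly in $\Psi$ and $\Omega$.*

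*(c) Let $N\to\infty$, $K\le N^{1-\epsilon}$ and $\log2\le b\le K$. The least number of sensors for universal exact recovery is $\Theta_\epsilon\big((K/b)^2\log N\big)$, and the one-stage scheme attains this order.*

**Remark 1** A sensor that knows $\Psi$ can read $\Omega$ from its own signal. For growing rates, a total of $(1+o(1))K\log(N/K)$ nats then suffices. In the setting of Corollary 1(a), universality therefore multiplies the required communication by $(1+o(1))\,b/C_K(b)$. This factor is asymptotic to $K/b$ when $b=o(K)$, is about $2.22$ when $b=K$, and tends to one exactly when $b/K\to\infty$.

**Remark 2** The closest earlier results are those of Ramesh, Murthy and Tyagi [3, 4]. For $M$ Gaussian measurements per sensor, with $(\log K)^2\le M<K/2$, they proved that exact recovery takes $\Theta((K/M)^2\log(K(N-K)))$ sensors. Their converse concerns that particular encoder and holds up to constants. Theorem 2 covers every universal encoder of a given rate and has the sharp constant. Encoders that do not know the codebook appear in channel coding in [5].

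**Remark 3** Sending the index of the best of many random vectors is Raz's protocol for the vector-in-subspace problem [6]. Dividing the codebook into blocks is the device of sparse regression codes [7]. Kipnis and Reeves [8] showed that random spherical quantization acts like Gaussian noise.

The main new step here is the converse, Lemmas 2–4. They bound what $b$ nats about a random vector reveal about a random $K$-dimensional subspace containing it. The scale $b\asymp\sqrt K$, at which $C_K(b)$ is of order one, is known from communication complexity [9, 10]. See also the sampling theorem of Klartag and Regev [11], and [12] for two-way protocols. We know of no earlier bound that identifies the function $C_K$. Our proof uses Föllmer's representation of entropy by a Brownian drift, as developed by Lehec [13].

**Remark 4** We do not determine the leading constant for bounded rates, or for exact recovery when $K$ is a power of $N$. Sequential schemes with $J$ of order $K$ or larger also remain open.

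## Proof of Theorem 1

The strategy is to find the exact law of the back-projected message. It is standard Gaussian off the support and has a larger variance on the support. One tail bound for each case then suffices.

Here and later we use the formula $C_K(b)=\int_0^b\frac{2s}{K+2s}\,ds$. It shows that $C_K(b)$ increases with $b$, that $C_K(b)/b^2$ decreases, and that
$$\frac{b^2}{K+2b}\le C_K(b)\le\frac{b^2}K,\qquad C_k(b)\le\frac KkC_K(b)\quad(0<k\le K). \tag{2}$$

**Lemma 1** *Let $z_j=\Psi^T\Phi_j^T\hat y_j$ and $a_j=\alpha_j/\|\alpha_j\|$. Then $z_j$ has the law of*
$$\xi_ja_j+(I-a_ja_j^T)g_j,$$
*where $g_j\sim\mathcal N(0,I_N)$, and $\xi_j,a_j,g_j$ are independent. Moreover, $cb_j\le K\gamma_j\le2b_j$ and $E\xi_j^4\le c'(1+K\gamma_j)^2$, and $K\gamma_j/(2b_j)\to1$ as $b_j\to\infty$.*

Proof of Lemma: Condition on $\alpha_j$. The vector $\Phi_j\Psi a_j=y_j/\|x_j\|$ is standard Gaussian and independent of $\Phi_j\Psi(I-a_ja_j^T)$. Both $\xi_j$ and the unit vector $\hat y_j$ are functions of the former. This gives the representation.

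If $b_j\ge b_0$, then $\xi_j$ is a 1-Lipschitz function of a standard Gaussian vector. Its variance is therefore at most one, and its fourth central moment is bounded. Its mean is $\sqrt{G_j}\,\mu$, where $\mu$ is the expected maximum of $\lceil b_j\rceil$ standard Gaussians. Hence $G_j\mu^2-1\le K\gamma_j\le G_j\mu^2$. The claims follow because $\mu^2/(2\log\lceil b_j\rceil)$ is at most one and tends to one.

If $b_j<b_0$, then $E\xi_j^2=1+2/\pi$ and $E\xi_j^4\le6$. ∎

Fix $\delta\in(0,1)$, and put $\gamma_{\max}=\max_j\gamma_j$ and
$$D=\frac12\sum_j\big(\gamma_j-\log(1+\gamma_j)\big)=\frac1K\sum_jC_K(K\gamma_j/2),\qquad\tau=\frac12\sum_j\gamma_j-\delta D.$$

### Statistics of $\theta_n$ when $n\notin\Omega$

Here $a_j(n)=0$, so the $z_j(n)$ are independent standard Gaussians. Thus $Ee^{\theta_n}=\prod_j(1+\gamma_j)^{1/2}$, and Markov's inequality gives
$$\Pr(\theta_n\ge\tau)\le e^{-(1-\delta)D}.$$

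### Statistics of $\theta_n$ when $n\in\Omega$

Now $Ea_j(n)^2=1/K$ and $Ea_j(n)^4\le3/K^2$. By Lemma 1,
$$Ez_j(n)^2=1+\gamma_j,\qquad Ez_j(n)^4\le c(1+\gamma_j)^2.$$
In particular, $E\theta_n=\tau+\delta D$.

For independent nonnegative $X_j$, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\Pr\Big(\sum_j(X_j-EX_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_jEX_j^2}\Big).$$
For the summands of (1), we have $\sum_jEX_j^2\le c\sum_j\gamma_j^2\le4c(1+\gamma_{\max})D$ by (2). Therefore
$$\Pr(\theta_n<\tau)\le\exp\Big(-\frac{c\delta^2D}{1+\gamma_{\max}}\Big).$$

To combine the two cases, pair the indices of $\Omega\setminus\hat\Omega$ with those of $\hat\Omega\setminus\Omega$. In each pair, either the missed index has $\theta_n<\tau$ or the false index has $\theta_n\ge\tau$. Hence, for all $\Psi$ and $\Omega$,
$$E|\Omega\setminus\hat\Omega|\le Ne^{-(1-\delta)D}+K\exp\Big(-\frac{c\delta^2D}{1+\gamma_{\max}}\Big). \tag{3}$$

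Under the hypotheses of the theorem, Lemma 1 gives $D=(1-o(1))R\log(N/K)$ and $1+\gamma_{\max}=o(\log(N/K))$. For a small fixed $\delta$, both terms of (3) are then $o(K)$. Theorem 1 follows.

## Proof of Theorem 2

We draw $\Psi$ at random, so that $V=\operatorname{span}\{\psi_n:n\in\Omega\}$ is a uniformly random subspace. The task is to bound the information that one message carries about $V$.

We reveal $V$ gradually by a Brownian motion. Information about $V$ can accumulate quickly only when the position of the signal inside $V$ is well determined. Determining that position uses up part of the rate. Lemma 2 quantifies this tradeoff, and Lemma 3 applies it to a message.

We write $\mathrm{KL}$ for relative entropy and use the variational inequality
$$E_PX\le\mathrm{KL}(P\|P')+\log E_{P'}e^X. \tag{4}$$

Fix $T\ge6$ and set
$$\eta=\frac1T,\qquad d=\frac{K-2}2,\qquad\kappa=(1-\eta)^2d,\qquad A=\kappa(e^{2T/\kappa}-1)\ge2T,$$
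$$\Lambda(b)=(1+10\eta)(1+2\eta)\,C_{2\kappa}\big((1+\eta)b+A\big).$$
The properties of $C_K$ listed above give
$$\frac{\Lambda(b)}{C_K(b)}\le(1+10\eta)(1+2\eta)\frac K{2\kappa}\Big(1+\eta+\frac Ab\Big)^2. \tag{5}$$
For $T=6$, the right side is bounded over all $K\ge3$ and $b\ge\log2$. For fixed $T$ and $K,b\to\infty$, it is $1+O(\eta)+o(1)$.

Give the antisymmetric $N\times N$ matrices the inner product $\langle X,X'\rangle=\frac12\operatorname{tr}(X^TX')$. For a unit vector $a$ and a vector $u\perp a$, write $u\wedge a=ua^T-au^T$. Then
$$\|u\wedge a\|=\|u\|,\qquad\langle X,u\wedge a\rangle=u^TXa.$$
Let $dB_t$, $t\in(-\infty,0]$, be standard Brownian increments in this space of matrices. From now on, $a$ ranges over the unit sphere of $\mathbb R^K\subset\mathbb R^N$, and $da$ is its uniform probability measure.

**Lemma 2** *Let $u^a_t\perp a$ be predictable processes, jointly measurable in $a$. Assume that $\sup_a\|u_t^a\|$ is bounded by a bounded deterministic function that decays exponentially as $t\to-\infty$. Put*
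$$\ell^a_t=\int_{-\infty}^t\langle u^a_s\wedge a,dB_s\rangle-\frac12\int_{-\infty}^t\|u^a_s\|^2ds,\qquad h_t=\int e^{\ell^a_t}\,da.$$
*If $\ell^a_0\le\beta$ almost surely for every $a$, then*
$$Eh_0\log h_0\le(1+10\eta)\,C_{2\kappa}(\beta+A), \tag{6}$$
$$T\log Eh_0^{1+\eta}\le(1+10\eta)\,C_{2\kappa}(\beta+A)+T. \tag{7}$$

Proof of Lemma: Let $E^\sharp$ denote expectation over the path and $a$, weighted by the probability density $e^{\ell_0^a}$. Under this law, the density of $a$ given the path up to time $t$ is $\pi_t(a)=e^{\ell^a_t}/h_t$. Put
$$H_t=\log h_t,\qquad w_t=\int(u^a_t\wedge a)\,\pi_t(a)\,da,$$
so that $dh_t=h_t\langle w_t,dB_t\rangle$.

We now drop the indices $t$ and $a$. By Girsanov's theorem, $dB^\sharp=dB-(u\wedge a)\,dt$ is Brownian under the weighted law, and
$$d\ell=\langle u\wedge a,dB^\sharp\rangle+\tfrac12\|u\|^2dt,\qquad dH=\langle w,dB^\sharp\rangle+\big(u^Twa-\tfrac12\|w\|^2\big)dt.$$
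The bound on $u$ gives $\ell$ and $H$ exponential moments of all orders, so the stochastic integrals below have mean zero. Since $\int(u^Twa)\,\pi\,da=\|w\|^2$,
$$\mathcal I:=Eh_0\log h_0=E^\sharp H_0=\frac12E^\sharp\!\int\|w\|^2dt. \tag{8}$$

*Two test functions.* Define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(\ell)=\frac s{\kappa+s},\quad\text{where }s=\max(\ell+A,1).$$
This function is convex and increasing, and $\varphi(\beta)\le C_{2\kappa}(\beta+A)$. Integrating $1-\varphi'$ and using $(1+A/\kappa)^\kappa=e^{2T}$ gives, for every real $\ell$,
$$e^{\ell-\varphi(\ell)}\le e^{-2T}(1+s/\kappa)^\kappa. \tag{9}$$

Define a second convex function $\Gamma$ by $\Gamma(0)=0$ and
$$\Gamma'(y)=\begin{cases}0,&y\le-T,\\1+\eta y,&-T\le y\le0,\\e^{\eta y},&y\ge0.\end{cases}$$
It satisfies
$$\Gamma(y)\ge y,\qquad e^{\eta y}\le\tfrac32+\eta\Gamma(y),\qquad\Gamma''\le\eta(\Gamma'+1),\qquad e^{-y}\Gamma'(y)\le e^T. \tag{10}$$
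Both functions are $C^1$ and piecewise $C^2$, so Itô's formula applies to them. For $\varphi$ it gives
$$\frac12E^\sharp\!\int\varphi'(\ell)\|u\|^2dt\le E^\sharp\varphi(\ell_0)\le\varphi(\beta). \tag{11}$$

*The drift.* Let $Y=H-\varphi(\ell)$. Itô's formula gives $E^\sharp\Gamma(Y_0)=\frac12E^\sharp\int\Xi\,dt$, where
$$\Xi=\Gamma'(Y)\big[2u^Twa-\|w\|^2-(\varphi'+\varphi'')\|u\|^2\big]+\Gamma''(Y)\,\|w-\varphi'\,u\wedge a\|^2.$$
Using $\varphi''\ge0$, $0<\varphi'<1$ and the bound on $\Gamma''$, we obtain
$$\Xi\le\Gamma'(Y)\Big[(1-\eta\varphi')\big(2u^Twa-\varphi'\|u\|^2\big)-(1-\eta)\|w\|^2\Big]+2\eta\big(\|w\|^2+\varphi'\|u\|^2\big).$$
Completing the square gives $2u^Twa-\varphi'\|u\|^2\le\|wa\|^2/\varphi'$. With
$$\nu=\frac{1-\eta\varphi'}{\varphi'}=\frac\kappa s+1-\eta\le\kappa+1,$$
it follows that
$$\Xi\le\Gamma'(Y)\big[\nu\|wa\|^2-(1-\eta)\|w\|^2\big]+2\eta\big(\|w\|^2+\varphi'\|u\|^2\big). \tag{12}$$

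*Averaging over $a$.* The matrix $w$ does not depend on $a$. By the normal form of an antisymmetric matrix, there are planes $E_i$ and numbers $\mu_i$ such that
$$\|w\|^2=\sum_i\mu_i^2,\qquad\|wa\|^2=\sum_i\mu_i^2\|P_{E_i}a\|^2,$$
where $P_E$ is the orthogonal projection onto $E$. Choose a plane $E_i'\subset\mathbb R^K$ containing the projection of $E_i$ onto $\mathbb R^K$. Then $\|P_{E_i}a\|^2\le r_i(a):=\|P_{E_i'}a\|^2$. Under $da$, the variable $r_i$ has density $d\,(1-r)^{d-1}$ on $(0,1)$.

We claim that for every $a$ and every $r\in[0,1)$,
$$\pi(a)\,\Gamma'(Y)\big[\nu r-(1-\eta)\big]\le e^{-T}(\kappa+1)\,r\,(1-r)^{-(1-\eta)d}. \tag{13}$$
We may assume that $\nu r>1-\eta$. In that case
$$\frac1{1-r}>1+\frac{(1-\eta)s}\kappa\ge(1+s/\kappa)^{1-\eta},$$
so $(1+s/\kappa)^\kappa\le(1-r)^{-(1-\eta)d}$. By (9) and (10), we also have
$$\pi(a)\,\Gamma'(Y)=e^{\ell-\varphi(\ell)}\,e^{-Y}\Gamma'(Y)\le e^{-T}(1+s/\kappa)^\kappa.$$
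Together with $\nu\le\kappa+1$, these bounds prove (13).

Set $r=r_i(a)$. The integral of the right side of (13) with respect to $da$ is
$$e^{-T}(\kappa+1)\,d\int_0^1r(1-r)^{\eta d-1}\,dr=e^{-T}T^2\,\frac{\kappa+1}{d+T}\le\eta,$$
because $T^3\le e^T$. Multiplying by $\mu_i^2$ and summing, we see that the first term of (12) has $\pi$-average at most $\eta\|w\|^2$. By (8) and (11),
$$E^\sharp\Gamma(Y_0)\le3\eta\,\mathcal I+2\eta\,\varphi(\beta). \tag{14}$$

*Conclusion.* Since $\Gamma(y)\ge y$, the left side of (14) is at least $\mathcal I-\varphi(\beta)$. Hence
$$\mathcal I\le\frac{1+2\eta}{1-3\eta}\,\varphi(\beta)\le(1+10\eta)\varphi(\beta),$$
which proves (6). Substituting this into (14) gives $E^\sharp\Gamma(Y_0)\le10\eta\varphi(\beta)$. Then (10) yields
$$Eh_0^{1+\eta}=E^\sharp e^{\eta H_0}\le e^{\eta\varphi(\beta)}E^\sharp e^{\eta Y_0}\le e^{\eta\varphi(\beta)}\big(\tfrac32+10\eta^2\varphi(\beta)\big).$$
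Taking logarithms proves (7). ∎

**Lemma 3** *Let $V$ be a uniformly random $K$-dimensional subspace of $\mathbb R^N$, and let $x$ be uniform on its unit sphere. Draw $m$ from any kernel $q(m|x)$ with at most $e^b$ output values. Then $I(V;m)\le\Lambda(b)$.*

Proof of Lemma: Let $Q(m)$ be the average of $q(m|\cdot)$ over the unit sphere of $\mathbb R^N$. Discard the values with $Q(m)=0$, and put $f_m=q(m|\cdot)/Q(m)$.

We may assume that each $f_m$ is smooth and positive. Indeed, running the spherical heat flow for a short time achieves this and preserves $Q$. As that time tends to zero, the law of $(V,m)$ converges in total variation, and mutual information is lower semicontinuous.

Let $U_t$, $t\le0$, be stationary Brownian motion on $SO(N)$, with $dU=U\circ dB$ in the Stratonovich sense. Represent $V=U_0\mathbb R^K$ and $x=U_0a$. Let $f_{m,t}=e^{|t|\Delta/2}f_m$, where $\Delta$ is the spherical Laplacian.

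Each $U_ta$ is a spherical Brownian motion. So $f_{m,t}(U_ta)$ is a martingale that tends to one as $t\to-\infty$. By Itô's formula it equals $e^{\ell^a_t}$ for the integrand
$$u^a_t=U_t^T\nabla\log f_{m,t}(U_ta). \tag{15}$$
This integrand is orthogonal to $a$. It decays exponentially because the heat flow converges exponentially in $C^1$.

We apply (6) with $\beta_m=\log(1/Q(m))$. Here $h_0=\Pr(m|V)/Q(m)$, so
$$I(V;m)\le(1+10\eta)\sum_mQ(m)\,C_{2\kappa}(\beta_m+A).$$
There are at most $e^b$ messages, so $Q\{m:\beta_m>b+t\}\le e^{-t}$ for $t\ge0$. Also,
$$C_{2\kappa}(b+A+t)\le(1+t/A)^2\,C_{2\kappa}(b+A).$$
The sum is therefore at most $(1+2/A+2/A^2)\,C_{2\kappa}(b+A)\le(1+2\eta)\,C_{2\kappa}(b+A)$. ∎

We now prove the theorem. Draw $\Psi$ from Haar measure and $\Omega$ uniformly, independently of each other. For a fixed set $S$ of size $K$ and any $t\ge0$,
$$E(1+t)^{|S\cap\Omega|}=\sum_{S'\subset S}t^{|S'|}\Pr(S'\subset\Omega)\le(1+tK/N)^K.$$
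Take $1+t=N/K$, and apply (4) to the joint law of $(\Omega,\hat\Omega)$ and the product of its marginals. This gives
$$pK\log(N/K)\le I(\Omega;\hat\Omega)+K\log2\le I(\Omega;m_1,\dots,m_J\,|\,\Psi,\omega)+K\log2. \tag{16}$$

Given $(\Psi,\Omega,\omega)$, the messages are independent, and their laws depend only on $(V,\omega)$. The last mutual information in (16) is therefore at most $\sum_jI(V;m_j|\omega)$.

The direction of $x_j$ is uniform on the unit sphere of $V$. The norm of $x_j$ is independent of this direction and of $V$. Averaging over the norm, for fixed $\omega$, gives a kernel as in Lemma 3. Hence
$$p\le\frac{\sum_j\Lambda(b_j)}{K\log(N/K)}+\frac{\log2}{\log(N/K)}.$$
Taking $T=6$ in (5) proves the nonasymptotic claim. For the asymptotic claim we may assume $R\le1$. We pass to the limit with $T$ fixed, and then let $T\to\infty$. Theorem 2 follows.

## Proof of Theorem 3

Once a sensor has heard earlier messages, its conditional law for $V$ is no longer uniform. We show that $L$ nats of such knowledge add only $O(T(1+L/K))$ to the bound of Lemma 3. The reason is that the signal lies along just one of the $K$ directions of $V$.

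**Lemma 4** *In Lemma 3, suppose instead that the law of $V$ has relative entropy $L$ with respect to the uniform law. Then*
$$I(V;m)\le\Lambda(b)+4T(1+L/K).$$

Proof of Lemma: Lift the density of $V$ to a density $\rho$ on $SO(N)$. As before, we may assume that $\rho$ and the $f_m$ are smooth and positive, since smoothing $\rho$ does not increase $L$. Keep the definitions of $Q$ and $f_{m,t}$ from Lemma 3.

Let $P$ be the law of the path $U$ weighted by $\rho(U_0)$. Its density process is $\rho_t(U_t)$, where $\rho_t$ is the heat evolution of $\rho$ for time $|t|$. Write $d\rho_t(U_t)=\rho_t(U_t)\langle v_t,dB_t\rangle$. The drift $v_t$ is bounded and decays exponentially as $t\to-\infty$. By Girsanov's theorem, $dB'=dB-v\,dt$ is Brownian under $P$, and
$$L=E_P\log\rho(U_0)=\frac12E_P\int\|v_t\|^2dt.$$

For each $a$, define the mean-one martingale
$$Z^a_t=\exp\Big(-\int_{-\infty}^t\langle(v_sa)\wedge a,dB'_s\rangle-\frac12\int_{-\infty}^t\|v_sa\|^2ds\Big).$$
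Since $\int\|va\|^2da\le2\|v\|^2/K$, we have
$$E_{P\otimes da}[-\log Z^a_0]\le2L/K. \tag{17}$$
Adding exponents shows that $Z^a_tf_{m,t}(U_ta)$ is an exponential martingale of the form in Lemma 2, driven by $B'$. Its integrand is $u^a_t-v_ta$, with $u^a_t$ as in (15).

For each $(a,m)$, stop this martingale when it reaches $e^\beta$, where $\beta=(1+\eta)b$. Call the terminal value $X^{a,m}$, and put $\hat h_m=\int X^{a,m}da$. Then (7) gives
$$T\log E_P\hat h_m^{1+\eta}\le\Lambda(b)+T. \tag{18}$$

In the actual experiment, $(U,a,m)$ has density $f_m(U_0a)$ with respect to $P\otimes da\otimes Q$. Let $\mathcal E$ be the event that the martingale of the realized pair $(a,m)$ never reaches $e^\beta$, and put $\lambda=\Pr(\mathcal E)$. Doob's inequality and a union bound over $m$ give $1-\lambda\le e^{-\eta b}$.

Let $P_1$ be the actual law conditioned on $\mathcal E$. Let $\hat P$ be the probability law with density $X^{a,m}$ with respect to $P\otimes da\otimes Q$. Then $dP_1/d\hat P=1_{\mathcal E}/(\lambda Z^a_0)$. We have $E(\log Z^a_0)_+\le EZ_0^a=1$, so (17) gives
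$$\lambda\,\mathrm{KL}(P_1\|\hat P)=E[-1_{\mathcal E}\log Z^a_0]+\lambda\log(1/\lambda)\le2L/K+2. \tag{19}$$

Under $\hat P$, the pair $(U,m)$ has density $\hat h_m$ with respect to $P\otimes Q$. Mutual information is at most the relative entropy to any product law. Combining this with data processing, (4) and (18), we get
$$I_{P_1}(U;m)\le\mathrm{KL}(P_1\|\hat P)+E_{P_1}\log\hat h_m\le(T+1)\,\mathrm{KL}(P_1\|\hat P)+\Lambda(b)+T.$$
Finally, we condition on $1_{\mathcal E}$ and use (19):
$$
\begin{aligned}
I(V;m)&\le\log2+(1-\lambda)b+\lambda I_{P_1}(U;m)\\
&\le\log2+T/e+(T+1)(2L/K+2)+\Lambda(b)+T.
\end{aligned}
$$
For $T\ge6$, this is at most $\Lambda(b)+4T(1+L/K)$. ∎

Draw $\Psi$ and $\Omega$ as in the proof of Theorem 2. Let $W_j$ consist of all messages and broadcasts that precede $m_j$, and put
$$\Sigma=\sum_jI(V;m_j\,|\,W_j,\omega)\le\sum_jb_j<\infty.$$
The broadcasts are functions of $\Psi$, $\omega$ and earlier messages. Given $(W_j,\omega)$, the law of $m_j$ depends on $(\Psi,\Omega)$ only through $V$. The chain rule therefore gives
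$$I(\Omega;m_1,\dots,m_J\,|\,\Psi,\omega)=\sum_jI(\Omega;m_j\,|\,W_j,\Psi,\omega)\le\Sigma.$$
It also gives $I(V;W_j|\omega)\le\Sigma+F$.

Given $V$, the signal $x_j$ is independent of $(W_j,\omega)$. So Lemma 4 applies conditionally on $(W_j,\omega)$, and the mean of its parameter $L$ is $I(V;W_j|\omega)$. Summing over $j$,
$$\Sigma\le\sum_j\Lambda(b_j)+4TJ\Big(1+\frac{\Sigma+F}K\Big).$$
For fixed $T$, the hypotheses on $J$ and $F$ turn this into
$$\Sigma\le(1+o(1))\sum_j\Lambda(b_j)+o(K\log(N/K)).$$
Inequality (16) also holds for sequential schemes. Theorem 3 follows from (5) and (16) on letting $T\to\infty$.

## Proof of Corollary 1

For equal rates we have $R=J/J^*$, so (a) follows from Theorems 1 and 2.

In (b), $\gamma_{\max}$ is bounded and $\log K=o(\log N)$. If $J\ge(1+\epsilon)J^*$, both terms of (3) therefore tend to zero for a small fixed $\delta$. The converse follows from (a).

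In (c), Lemma 1 and (2) give $\gamma_{\max}\le2$ and $D\ge cJb^2/K^2$. With $\delta=1/2$, the bound (3) tends to zero once $J\ge c'(K/b)^2\log N$. Conversely, Theorem 2 and (2) give
$$p\le\frac{cJb^2}{\epsilon K^2\log N}+o(1),$$
so exact recovery requires $J\ge c\,\epsilon\,(K/b)^2\log N$.

## References

[1] S. Sarvotham, M. B. Wakin, D. Baron, M. F. Duarte, and R. G. Baraniuk, "Analysis of the DCS one-stage greedy algorithm for common sparse supports," technical report, Oct. 2005.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[3] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[4] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235.

[5] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

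[6] R. Raz, "Exponential separation of quantum and classical communication complexity," in *Proc. 31st ACM Symp. on Theory of Computing*, 1999.

[7] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[8] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243.

[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," in *Proc. 39th ACM Symp. on Theory of Computing*, 2007.

[10] D. Gosset and J. Smolin, "A compressed classical description of quantum states," arXiv:1801.05721.

[11] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640.

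[12] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052.

[13] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
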